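\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{teo}{Theorem}
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{corollary}[teo]{Corollary}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{An electrical theory of least absolute estimation\\ from relative measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the recovery of node values from noisy differences along the edges of a graph, when an unknown subset of the measurements is unreliable. The error of least squares is an effective resistance, but no such law has been available for the robust $\ell_1$ estimator. We prove that the law holds once the edges receive independent random weights. If the largest resistance across an edge is $o(1/\log m)$, where $m$ is the number of edges, the error between any two nodes is asymptotically Gaussian, with variance proportional to their effective resistance. The estimator is distributed and uses no noise parameter. Its averaged version comes within a factor $\pi/(2(1-p))$ of an oracle that knows the unreliable fraction $p$ of the measurements. The logarithm in the condition is necessary, and the theorem is false for equal weights. The proof rests on an invariance principle: the law of a separable convex estimator depends only on the one-point marginals of its random scores. The same principle gives the second-order variance of the equally weighted estimator under repeated measurements, on every graph.
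\end{abstract}

\section{Introduction}
Localization, clock synchronization and ranking all require estimating a vector on the nodes of a graph from noisy differences along its edges. For least squares, the influence of the graph is completely understood: the error variance between two nodes is their effective resistance~\cite{BH}. Least squares fails, however, when some measurements are far noisier than others and it is not known which.

Ravazzi, Chan and Frasca~\cite{RCF} model this situation by a mixture of two Gaussians. Their distributed algorithm needs the mixture parameters. The standard alternative, least absolute estimation (LAE), needs none, but they point out that it lacks the electrical analysis of least squares. Among their open problems are the role of the topology and the design of distributed algorithms that do not know the noise parameters. This paper addresses both by developing the missing analysis.

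The obstacle is that an $\ell_1$ estimate fits the edges of a spanning tree exactly. Its error is the sum of the noise along a data-dependent path. Sensitivity bounds therefore see the length of this path, which can be far larger than the resistance.

\subsubsection*{Our contribution}
We show that a convex estimator can be replaced by a different one with \emph{exactly the same error distribution} (Theorem~\ref{thm:inv}). For LAE with exponential weights, the replacement is a nearly linear resistor network. This gives our main result, a nonasymptotic linearization of the estimator in terms of electrical currents (Theorem~\ref{thm:main}). It requires no spectral gap and no bound on the diameter or on the size of the outliers. It also holds for linear regression with an arbitrary fixed design. With equal weights, LAE can be inconsistent under the same hypotheses (Proposition~\ref{prop:bad}). Under repeated measurements, we identify the graph quantity by which it departs from the resistance law (Theorem~\ref{thm:second}).

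\subsubsection*{Organization of the paper}
Section~\ref{s:prob} states the problem and discusses earlier work. Section~\ref{s:inv} presents the invariance principle. Sections~\ref{s:rand} and~\ref{s:eq} treat random and equal weights, and Section~\ref{s:end} concludes. The main proofs are in the Appendix.

\subsubsection*{Notation}
Graphs are connected and loopless, with $n$ nodes and $m\ge2$ edges. Parallel edges are allowed. Let $A$ be the incidence matrix, $L=A^\top A$, and $Y=AL^\dagger A^\top$ the orthogonal projection onto $\ran A$. For nodes $u\ne v$, the unit current is $i=AL^\dagger(\1_v-\1_u)$. Thus $\langle i,Ah\rangle=h_v-h_u$, and the effective resistance is $R_{uv}=\|i\|^2$. The resistance across edge $e$ is $R_e=Y_{ee}$, and $R_*=\max_eR_e$. By Cauchy--Schwarz,
\begin{equation}\label{eq:spread}
\|y\|_\infty\le\sqrt{R_*}\,\|y\|\qquad\text{for all }y\in\ran A.
\end{equation}
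We set $\sgn0=1$. For a convex function, a prime denotes the right derivative. The letter $C$ denotes absolute constants.

\section{Robust estimation from relative measurements}\label{s:prob}
We observe $b=A\widetilde x+\eta$, where the $\eta_e$ are independent with density $f$ and distribution function $F$. The error of an estimate $x$ is
\[
\Delta_{uv}(x)=(x_v-x_u)-(\widetilde x_v-\widetilde x_u).
\]
The model of~\cite{RCF} is
\begin{equation}\label{eq:mix}
\eta_e\sim(1-p)\,\mathcal N(0,\alpha^2)+p\,\mathcal N(0,\beta^2),\qquad 0<\alpha<\beta,\quad 0<p<\tfrac12 .
\end{equation}
For our main result we only assume that $f$ is even and continuous, that $c:=2f(0)>0$, and that
\begin{equation}\label{eq:noise}
(1-c|t|)f(0)\le f(t)\le f(0)\qquad\text{whenever }c|t|\le\tfrac18 .
\end{equation}
For~\eqref{eq:mix} we have $c=\sqrt{2/\pi}\,\big(\frac{1-p}\alpha+\frac p\beta\big)$ and $f(t)/f(0)\ge e^{-t^2/2\alpha^2}\ge1-\pi c^2t^2$. Hence~\eqref{eq:noise} holds for all $\alpha,\beta,p$. It also holds for Laplace and Cauchy noise.

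\subsection{The Weighted Least Squares benchmark}
An oracle that knows the precision $W_e\in\{\alpha^{-2},\beta^{-2}\}$ of each measurement can use Weighted Least Squares (WLS), which is minimax given this information. Its error is Gaussian, and its variance $R^W_{uv}$ is the effective resistance for the conductances $W_e$. Dirichlet's principle gives $R^W_{uv}\ge R_{uv}^2/\sum_eW_ei_e^2$. If $R_*\to0$, then~\eqref{eq:spread} and Chebyshev's inequality give, in probability,
\begin{equation}\label{eq:oracle}
R^W_{uv}\ge(1-o(1))\frac{R_{uv}}{\E W_e}\ge(1-o(1))\,\frac{2(1-p)}\pi\,\frac{R_{uv}}{c^2}.
\end{equation}

\subsection{Relations with literature and an example}
LAE minimizes $\|b-Ax\|_1$, and related $\ell_1$ relaxations are used to reject outliers on graphs~\cite{CCD}. With a fixed number of unknowns, LAE is asymptotically normal~\cite{KB}. With $n$ unknowns and $m$ observations, the normal approximations for general designs that we know of require $n^3\ll m$ or $n^2\ll m$, up to logarithms~\cite{We,HS,PZ}. No simple graph satisfies either condition. Fixed designs with $n$ comparable to $m$ are treated in~\cite{LBE} through Poincar\'e inequalities, but for smooth and strongly convex losses. We also use a Poincar\'e inequality, after removing the non-smoothness. Random weights are a known resampling device~\cite{JYW}. Here they are needed for the estimator itself, as the following example shows.

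Call a set of $k$ parallel edges a \emph{link}. For odd $k$, let $\mathcal G_k$ join two nodes $u,v$ by one link and by $k^3$ internally disjoint paths of $k^{10}$ links each. Then $R_{uv}\le R_*\le1/k$ and $R_*\log m\to0$.

\begin{proposition}[Failure of equal weights]\label{prop:bad}
Fix the noise~\eqref{eq:mix}. With probability tending to one as $k\to\infty$, every minimizer $x$ of $\|b-Ax\|_1$ on $\mathcal G_k$ has $|\Delta_{uv}(x)|\ge1$.
\end{proposition}

Each long path carries almost no information, yet it pulls on $u$ and $v$ with a full unit of force. The proof is in Appendix~\ref{a:bad}.

\section{An invariance principle}\label{s:inv}
Given convex functions $\phi_e:\R\to\R$, let $y(\phi)$ be the minimizer of least norm of $\sum_e\phi_e(y_e)$ over $y\in\ran A$, assuming that the minimum is attained.

\begin{teo}[Invariance]\label{thm:inv}
Let $A$ be any real matrix without zero rows. Let $(\phi_e)$ and $(\psi_e)$ be two families of independent random convex functions for which the minima are attained almost surely. Suppose that, for every $e$ and every fixed $t\in\R$, the variables $\phi_e'(t)$ and $\psi_e'(t)$ have the same law. Then $y(\phi)$ and $y(\psi)$ have the same law.
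\end{teo}

The dependence between the values of $\phi_e'$ at different points is thus irrelevant, and we may choose it to make $\phi_e'$ as regular as possible. The proof, in Appendix~\ref{a:inv}, uses the change of variables behind the classical exact densities of estimators~\cite{KB,Sk}. The new observation is that the expected Jacobian is determined by the marginals.

\section{Distributed algorithm with random weights}\label{s:rand}
Let the weights $w_e$ be exponential with mean one, independent of each other and of the data. Define
\begin{equation}\label{eq:wlae}
\widehat x=\mathop{\mathrm{argmin}}_{\1^\top x=0}\ \sum_ew_e\,|b_e-(Ax)_e| .
\end{equation}
The minimizer is almost surely unique. Algorithm~\ref{alg} is the subgradient method for~\eqref{eq:wlae} with diminishing steps, so it converges to $\widehat x$. Each node uses only its incident edges and its neighbors' states.

\begin{algorithm}[h]
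\caption{Randomly weighted LAE}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data: $(b,A)$.
\STATE Initialization: $x^{(0)}\gets0$; each edge draws its weight $w_e$ once.
\FOR{$t=0,1,2,\dots$}
\STATE $x^{(t+1)}\gets x^{(t)}+\frac1{t+1}A^\top\diag(w)\sgn(b-Ax^{(t)})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $u\ne v$, put $j=i/\sqrt{R_{uv}}$. We compare the normalized error with a sum of independent terms:
\[
X=c\,\langle j,A(\widehat x-\widetilde x)\rangle=\frac{c\,\Delta_{uv}(\widehat x)}{\sqrt{R_{uv}}},\qquad S=\sum_ej_e\,w_e\sgn\eta_e .
\]

\begin{teo}[Electrical law for LAE]\label{thm:main}
Assume~\eqref{eq:noise}. For every graph and every $\varepsilon\in(0,\frac18]$ there is an event $\Omega$ with
\[
\Prob(\Omega)\ge1-2m\exp\big(-\varepsilon^2/(CR_*)\big)
\]
such that, for all $u\ne v$ and all $r>0$,
\begin{align}
\E\big[(X-S)^2\,\1_\Omega\big]&\le C\varepsilon,\label{eq:lin}\\
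\Prob\big(\{|X|\ge r\}\cap\Omega\big)&\le2\exp\big(-\min\{r^2,\,r/\sqrt{R_*}\}/C\big).\label{eq:tail}
\end{align}
The same holds for weighted $\ell_1$ regression with any matrix $A$ without zero rows, where $j$ is any unit vector in $\ran A$ and $R_*=\max_eY_{ee}$ is the largest leverage.
\end{teo}

The proof is in Appendix~\ref{a:main}. Since $\Var S=2$, the weights double the classical LAE variance. Averaging removes this loss. Run the algorithm $B$ times on the same data with independent weights. Let $\overline x$ be the average of the outputs, and let $s_{uv}^2$ be the sample variance of the $B$ estimates of $\widetilde x_v-\widetilde x_u$.

\begin{corollary}[Efficiency and confidence intervals]\label{cor}
Fix $B\ge2$. Along any sequence of graphs, node pairs and densities satisfying~\eqref{eq:noise} and $R_*\log m\to0$,
\[
\frac{c\,\Delta_{uv}(\overline x)}{\sqrt{R_{uv}}}\Rightarrow\mathcal N\Big(0,1+\frac1B\Big),\qquad
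\frac{\Delta_{uv}(\overline x)}{s_{uv}\sqrt{1+1/B}}\Rightarrow\text{Student's }t_{B-1}.
\]
\end{corollary}
\begin{IEEEproof}
With $\varepsilon=(R_*\log m)^{1/4}$, Theorem~\ref{thm:main} gives $X-S\to0$ in probability for each run. The $B$ sums $S$ have variances $2$ and covariances $1$. By~\eqref{eq:spread} and Lyapunov's theorem they converge jointly to $(N_0+N_\ell)_{\ell=1}^B$, where $N_0,\dots,N_B$ are independent standard Gaussians. Both claims follow.
\end{IEEEproof}

By~\eqref{eq:oracle}, the asymptotic variance is at most $(1+\frac1B)\frac\pi{2(1-p)}$ times that of the oracle, however large $\beta/\alpha$ is. Neither the estimate nor the confidence interval uses $\alpha$, $\beta$, $p$ or the resistances.

\begin{remark}[Scope of the condition]
If the endpoints of $e$ have $d$ common neighbors, then $R_e\le2/(d+2)$. Also $R_e\le2/\lambda_2(L)$. The corollary therefore covers random geometric graphs in a square and Erd\H os--R\'enyi graphs, whenever the mean degree is $\omega(\log n)$. In regression with leverages $O(n/m)$, it allows $n=o(m/\log m)$ unknowns.
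\end{remark}

\begin{remark}[The logarithm is necessary]
Take a path of $N$ links with $k=\lfloor\log N/(2\log\frac1p)\rfloor$ edges each. Then $R_*\log m$ is bounded. With probability at least $1-e^{-\sqrt N}$, some link has only unreliable edges, and the oracle's variance between the two ends is then at least $\beta^2/k$. So no estimator has a guarantee independent of $\beta$. Conversely, \eqref{eq:tail} gives such a guarantee once $R_*\log m$ is below an absolute constant.
\end{remark}

\section{Equal weights and repeated measurements}\label{s:eq}
We return to ordinary LAE. Fix a graph and measure each edge $k$ times, with $k$ even. Currents and resistances refer to the fixed graph. As for the median of an even sample, the values of $\Delta_{uv}$ over all minimizers form an interval. Let $H$ be its upper endpoint. By symmetry, the lower endpoint has the law of $-H$. Define
\[
K_{uv}=\frac12\sum_ei_e^2\sum_{z\in e}\big(R_{uz}+R_{zv}-R_{uv}\big)\ge0,
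\]
where $z$ runs over the two endpoints of $e$.

\begin{teo}[Second-order law]\label{thm:second}
For every fixed graph and noise~\eqref{eq:mix}, as $k\to\infty$ we have $kc\,\E H\to R_{uv}$ and
\[
k^2c^2\Var H=kR_{uv}+K_{uv}-2\Big(1+\frac{f''(0)}{c^3}\Big)\sum_ei_e^2R_e+o(1).
\]
For opposite corners of the $N\times N$ grid, $R_{uv}\asymp\log N$, whereas $K_{uv}\asymp\log^2N$.
\end{teo}

The proof is in Appendix~\ref{a:second}. The last sum is at most $R_{uv}$. The term $K_{uv}$ does not depend on the noise and is not controlled by $R_{uv}$. On the grid, its ratio to the leading term is of order $(\log N)/k$. A similar squared logarithm was predicted for crystal surfaces on disordered substrates~\cite{TD}.

\section{Concluding remarks}\label{s:end}
With random weights, $\ell_1$ estimation obeys the same electrical law as least squares, and it is within a constant factor of the oracle without knowing the noise. With equal weights, it can violate that law.

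Two questions are not settled here. First, Theorem~\ref{thm:main} gives no information on large graphs of bounded degree, where guarantees must depend on the tails of the noise or on more of the geometry. Second, Theorem~\ref{thm:second} is an expansion on a fixed graph. It suggests that ordinary LAE has variance of order $\log^2N$ on the grid for fixed $k$, but we have not proved this.

\appendix
\subsection{Proof of Theorem~\ref{thm:inv}: invariance}\label{a:inv}
By deleting columns, assume that $A$ has full column rank $d$.

\emph{Regular case.} Suppose first that all difference quotients of $g_e=\phi_e'$ lie in a deterministic compact subinterval of $(0,\infty)$. Then $\mathcal S(h)=A^\top g(Ah)$ is a bi-Lipschitz bijection of $\R^d$, and $y(\phi)=A\mathcal S^{-1}(0)$. Let $\Psi$ be bounded and continuous, and let $\rho$ be a continuous probability density. A change of variables and the Cauchy--Binet formula give
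\[
\E\int\Psi(\mathcal S^{-1}(q))\rho(q)\,dq=\sum_{|T|=d}(\det A_T)^2\int\Psi(h)\,\E\Big[\rho\big(A^\top g(Ah)\big)\prod_{e\in T}g_e'\big((Ah)_e\big)\Big]dh,
\]
where $A_T$ consists of the rows in $T$. Let $\mu_{e,t}$ be the law of $g_e(t)$, and let $\nu_{e,t}(\cdot)=\E[g_e'(t)\1\{g_e(t)\in\cdot\}]$. By independence, the expectation on the right is
\[
\int\rho(A^\top\theta)\prod_{e\in T}\nu_{e,(Ah)_e}(d\theta_e)\prod_{e\notin T}\mu_{e,(Ah)_e}(d\theta_e).
\]
If $\chi'$ is continuous with compact support, then for almost every $t$
\[
\int\chi'\,d\nu_{e,t}=\frac d{dt}\E\chi(g_e(t))=\frac d{dt}\int\chi\,d\mu_{e,t}.
\]
Using countably many $\chi$, we see that the family $(\mu_{e,t})_t$ determines $\nu_{e,t}$ for almost every $t$. Since no row of $A$ vanishes, it determines the integrand for almost every $h$. Letting $\rho$ concentrate at $0$ shows that it determines $\E\Psi(\mathcal S^{-1}(0))$.

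\emph{General case.} Let $\phi_e^\lambda(t)=\min_s\{\phi_e(s)+(t-s)^2/(2\lambda)\}$. Its derivative at $t$ is the unique $\theta$ with $\theta\in\partial\phi_e(t-\lambda\theta)$. By monotonicity,
\[
(\phi_e^\lambda)'(t)\ge\theta\iff\phi_e'(t-\lambda\theta)\ge\theta .
\]
Hence the hypothesis is preserved when $\phi_e(t)$ is replaced by $\phi_e^\lambda(t)+\delta t^2/2$, and likewise for $\psi_e$. The new derivatives have difference quotients in $[\delta,\delta+1/\lambda]$, so the regular case applies. As $\lambda\downarrow0$ and then $\delta\downarrow0$, the regularized minimizers converge almost surely to $y(\phi)$ and $y(\psi)$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}: the electrical law}\label{a:main}
We use the following inequalities for the Laplace distribution, the second of which is due to Talagrand.

\begin{lemma}[\cite{BL}]\label{lem:BL}
Let $Z$ have independent coordinates with density $e^{-|z|}/2$. Let $\Psi$ be $a$-Lipschitz for the $\ell_2$ norm and $a'$-Lipschitz for the $\ell_1$ norm. Then $\Var\Psi(Z)\le4a^2$ and
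$\Prob(|\Psi(Z)-\E\Psi(Z)|\ge r)\le2\exp(-\min\{r^2/a^2,r/a'\}/C)$.
\end{lemma}

Rescale so that $c=1$. The vector $A(\widehat x-\widetilde x)$ minimizes $\sum_ew_e|y_e-\eta_e|$ over $\ran A$. If the minimizer were not unique, the polytope of minimizers would have an edge. Its direction $d$ would belong to a finite set determined by $A$, and $\sum_e\pm w_ed_e=0$ would hold for some signs. This has probability zero.

\emph{Step 1: truncation.} Write $[t]=\max\{-\varepsilon,\min\{t,\varepsilon\}\}$ and define coercive convex functions by
\[
\phi_e'(t)=w_e\sgn([t]-\eta_e)+t-[t].
\]
Let $\widetilde X=\langle j,y(\phi)\rangle$ and $\Omega=\{\|y(\phi)\|_\infty<\varepsilon\}$. On $[-\varepsilon,\varepsilon]$, the function $\phi_e$ equals $w_e|t-\eta_e|$ up to a constant. On $\Omega$, the point $y(\phi)$ is therefore a local, hence global, minimizer of the original problem, and $X=\widetilde X$.

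\emph{Step 2: an equivalent network.} Let $\Lambda$ be the Laplace distribution function. The function $G_0(t,\theta)=\Prob(w_e\sgn(t-\eta_e)>\theta)$ equals $F(t)e^{-\theta}$ for $\theta\ge0$ and $1-(1-F(t))e^\theta$ for $\theta\le0$. For $|t|\le\varepsilon$, solving $G_0(t,g_0)=\Lambda(z)$ gives
\[
g_0(t,z)=\begin{cases}\log F(t)-\log\Lambda(z),&\Lambda(z)\le F(t),\\ \log(1-\Lambda(z))-\log(1-F(t)),&\Lambda(z)\ge F(t).\end{cases}
\]
With $Z$ as in Lemma~\ref{lem:BL}, the variable $g_0(t,Z_e)$ has the law of $w_e\sgn(t-\eta_e)$. Put $\widetilde g_0(t,z)=g_0([t],z)+t-[t]$. By Theorem~\ref{thm:inv}, $y(\phi)$ has the law of the solution $y_0=y_0(Z)\in\ran A$ of
\begin{equation}\label{eq:net}
Y\widetilde g_0(y_0,Z)=0,
\end{equation}
where $\widetilde g_0$ acts coordinatewise.

The function $g_0$ is continuous, with $g_0(0,z)=-z$ and $g_0(-t,-z)=-g_0(t,z)$. By~\eqref{eq:noise}, $|2F(t)-1|\le\varepsilon$ and $1-\varepsilon\le2f(t)\le1$. On the first branch,
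\[
\partial_tg_0=f/F,\qquad -\partial_zg_0=\min\{1,(1-\Lambda)/\Lambda\}\ge\min\{1,(1-F)/F\}.
\]
The second branch is symmetric. Hence, almost everywhere,
\begin{equation}\label{eq:slopes}
|\partial_t\widetilde g_0-1|\le2\varepsilon,\qquad 1-2\varepsilon\le-\partial_z\widetilde g_0\le1 .
\end{equation}

\emph{Step 3: concentration.} Subtracting~\eqref{eq:net} at two points $Z,Z'$ gives
\[
y_0(Z')-y_0(Z)=Y_DD'(Z'-Z),\qquad Y_D=A(A^\top DA)^\dagger A^\top .
\]
Here $D$ and $D'$ are diagonal matrices of difference quotients, obeying the two bounds in~\eqref{eq:slopes}. On $\ran A$, the matrix $Y_D$ is the inverse of $YDY$. Therefore
\begin{equation}\label{eq:YD}
\|Y_D\|\le\tfrac43,\qquad\|Y_D-Y\|\le\tfrac83\varepsilon,\qquad\|Y_DD'-Y\|\le6\varepsilon .
\end{equation}
By~\eqref{eq:spread}, the function $\langle j,y_0\rangle$ satisfies Lemma~\ref{lem:BL} with $a=\frac43$ and $a'=\frac43\sqrt{R_*}$. It is odd in $Z$, so its mean is zero. Thus $\widetilde X$ obeys the tail bound in~\eqref{eq:tail} without restriction to $\Omega$, for every unit $j\in\ran A$. This proves~\eqref{eq:tail}. Taking $j=Y\1_e/\sqrt{R_e}$ and $r=\varepsilon/\sqrt{R_*}$, and summing over $e$, gives the bound on $\Prob(\Omega)$.

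The function $\langle j,y_0-Z\rangle$ is odd and $6\varepsilon$-Lipschitz, so its $L^2$ norm is at most $12\varepsilon$. Since $\E\langle j,Z\rangle^2=2$,
\begin{equation}\label{eq:m2}
\E\widetilde X^2\le(\sqrt2+12\varepsilon)^2 .
\end{equation}

\emph{Step 4: back to the original variables.} Equality in law does not by itself determine $\E[\widetilde XS]$. We obtain this covariance by applying Theorem~\ref{thm:inv} to tilted laws. For $|s|\le\frac12$, multiply the law of $(w_e,\eta_e)$ by the density $(1-s^2)\exp(sw_e\sgn\eta_e)$. For $\theta\ge0$, the function $G_0$ becomes
\[
G_s(t,\theta)=(1-s)F(\min\{t,0\})\,e^{-(1+s)\theta}+(1+s)\big(F(t)-\tfrac12\big)_+e^{-(1-s)\theta}.
\]
For $\theta\le0$ it becomes $G_s(t,\theta)=1-G_{-s}(-t,-\theta)$. Define $g_s$ by $G_s(t,g_s(t,z))=\Lambda(z)$, and define $\widetilde g_s$ as before. These functions are continuous and nondecreasing in $t$.

On either side of $\theta=0$, the ratio $\rho_s=\partial_sG_s/\partial_\theta G_s$ is continuous in $(s,t,\theta)$ and satisfies $|\rho_s|\le C(1+|\theta|)$. For $\theta>0$,
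\[
\rho_0(t,\theta)=(1+\theta)\,\frac{\min\{F(t),1-F(t)\}}{F(t)} .
\]
By symmetry, $\rho_0/(1+|\theta|)\in[1-2\varepsilon,1]$ on both sides. Implicit differentiation gives $\partial_sg_s=-\rho_s(t,g_s)$ whenever $g_s\ne0$. The equality $g_s=0$ holds for at most one $s$, because $G_s(t,0)$ is affine in $s$ with nonzero slope. Also $|g_0(t,z)+z|\le2\varepsilon$ by~\eqref{eq:slopes}. Gronwall's inequality now yields
\begin{equation}\label{eq:resp}
|g_s-g_0|\le C|s|(1+|z|),\qquad
\limsup_{s\to0}\sup_{|t|\le\varepsilon}\Big|\frac{g_0-g_s}s-(1+|z|)\Big|\le4\varepsilon(1+|z|).
\end{equation}

Tilt each edge $e$ with parameter $s=\tau j_e$. By Theorem~\ref{thm:inv}, $y(\phi)$ then has the law of a solution $y_\tau$ of~\eqref{eq:net} with $\widetilde g_{\tau j_e}$ in place of $\widetilde g_0$. Subtracting the equations for $y_\tau$ and $y_0$ gives
\[
y_\tau-y_0=Y_Dq,\qquad q_e=(g_0-g_{\tau j_e})\big([y_{\tau,e}],Z_e\big),
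\]
where $D$ again consists of difference quotients of $\widetilde g_0$ in $t$. By~\eqref{eq:YD} and~\eqref{eq:resp},
\[
\limsup_{\tau\to0}\Big|\frac{\langle j,y_\tau-y_0\rangle}\tau-\sum_ej_e^2(1+|Z_e|)\Big|\le C\varepsilon\Big(\sum_ej_e^2(1+|Z_e|)^2\Big)^{1/2}.
\]
The quotient is dominated by a constant times the square root on the right, and $\E(1+|Z_e|)=2$. On the other hand, the optimality condition gives $|\widetilde X|\le\|w\|+\varepsilon\sqrt m$. We may therefore differentiate the tilted expectation of $\widetilde X$ under the integral, and its derivative at $\tau=0$ is $\E[\widetilde XS]$. Consequently $|\E[\widetilde XS]-2|\le C\varepsilon$. Together with~\eqref{eq:m2} and $\E S^2=2$, this gives $\E(\widetilde X-S)^2\le C\varepsilon$, and~\eqref{eq:lin} follows.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:bad}: failure of equal weights}\label{a:bad}
Put $N=k^{10}$ and orient all edges from $u$ towards $v$. Minimizing over the inner nodes of one path leaves a convex function of $\Delta=\Delta_{uv}$, namely the infimal convolution of the losses of its links. Its slope is $\sgn(\Delta-M)$ on $(M-U^-,M+U^+)$. Here $M$ is the sum of the $N$ noise medians, and $U^\pm$ are the sums of the gaps from these medians to the adjacent order statistics.

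Each gap has mean at least $1/((k+1)f(0))$, and the three central order statistics have bounded second moments. By Chebyshev's inequality, $\Prob(\min U^\pm\le|M|+1)=O(k^2/N)$. Each noise variable has an independent $\mathcal N(0,\alpha^2)$ summand. Splitting off the averages of these summands over the links shows that $M$ has an independent $\mathcal N(0,\alpha^2N/k)$ summand. Hence $\Prob(|M|\le1)=O(\sqrt{k/N})$.

By a union bound, with probability $1-o(1)$ every path has the constant slope $-\sgn M$ on $[-1,1]$. These $k^3$ signs are independent and symmetric, so their sum exceeds $k$ in absolute value with probability $1-o(1)$. The slope of the direct link is at most $k$ in absolute value. The objective is then strictly monotone on $[-1,1]$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:second}: the second-order law}\label{a:second}
Put $\sigma=\sqrt k/2$ and $\Pi=I-Y$. Multiply all errors by $kf(0)$, so that $H$ becomes $H^1=kf(0)H$. The symbol $\widetilde O$ hides powers of $\log k$ and constants depending on the graph and the noise. For a half-integer $r$ with $|r|<k/2$, let $Q_r$ be the increasing map that sends a standard Gaussian to the rescaled noise order statistic of rank $(k+1)/2+r$.

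\begin{lemma}[Quantile expansion]\label{lem:Q}
Let $a=r/\sigma$. Uniformly for $|z|\le\log k$ and $a=O(\log k)$,
\[
Q_r(z)=r+\sigma z+k^{-1/2}P(a,z)+\widetilde O(k^{-3/2}),
\]
where
\[
P=\frac q2-\frac{f''(0)}{6c^3}(a+z)^3,\qquad q=-\frac a3-\frac z4-\frac{a^2z}2-\frac{2az^2}3-\frac{z^3}4 .
\]
\end{lemma}
\begin{IEEEproof}
Let $U$ be the corresponding uniform order statistic. The variable $y=\sqrt k(2U-1)$ has a log-concave density proportional to $(1-y^2/k)^{(k-1)/2}\big(\frac{\sqrt k+y}{\sqrt k-y}\big)^r$. At $y=a+z$ with $|z|\le2\log k$, its logarithm is
\[
\text{const}-z^2/2+(y^2/2-y^4/4+ay^3/3)/k+\widetilde O(k^{-2}).
\]
The bracket equals $zq-\partial_zq$ plus a function of $a$. This is therefore also the expansion of the log-density obtained by applying $z\mapsto a+z+q/k$ to a standard Gaussian restricted to $|z|\le3\log k$. By log-concavity, the mass outside the range considered is $O(e^{-\log^2k})$. For $|z|\le\log k$, the two tail probabilities thus agree to relative error $\widetilde O(k^{-2})$, and the quantiles differ by $\widetilde O(k^{-2})$. It remains to insert $t=y/(2\sqrt k)$ into
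\[
f(0)F^{-1}(\tfrac12+t)=t-\frac{f''(0)}{6f(0)^3}t^3+O(t^5).
\]
\end{IEEEproof}

\emph{Step 1: certificates.} Half the total loss of edge $e$ is a convex function with slope $\theta\in\mathbb Z$ between breakpoints $t_{e,\theta-1/2}<t_{e,\theta+1/2}$. The breakpoints are the order statistics, with the values $\pm\infty$ beyond their range. Subtract a small multiple of $h_v-h_u$ from the objective, apply Theorem~\ref{thm:inv}, and let the multiple decrease to zero. This shows that the law of $H^1$ is unchanged if we take $t_{e,r}=Q_r(Z_e)$, where the $Z_e$ are now independent standard Gaussians.

For a spanning tree $T$ rooted at $u$ and $e\in T$, let $s_e=A_{ez}$, where $z$ is the endpoint of $e$ farther from the root. A \emph{certificate} is a triple $(h,\theta,T)$ with $h_u=0$, $\theta\in\mathbb Z^m$, $A^\top\theta=0$ and
\[
t_{e,\theta_e-1/2}\le(Ah)_e\le t_{e,\theta_e+1/2}\ \text{ for all }e,\qquad(Ah)_e=t_{e,\theta_e+s_e/2}\ \text{ for }e\in T.
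\]
An integral dual optimum $\theta$ exists by total unimodularity, and the inequalities then describe all minimizers. The largest minimizer with $h_u=0$ is a shortest-path distance from $u$, so a shortest-path tree completes a certificate. Conversely, every certificate gives the largest minimizer, so $H^1=h_v$. If no signed sum of breakpoints around a cycle vanishes, the certificate is unique. Indeed, the tight edges determine $T$, the other edges determine $\theta$ off $T$, and $A^\top\theta=0$ determines the rest.

\emph{Step 2: equally spaced breakpoints.} Let $H^0$ be the value of $h_v$ for the breakpoints $r+\sigma Z_e$, $r\in\mathbb Z+\frac12$. Its certificate reads
\begin{equation}\label{eq:tile}
Ah=\theta+\sigma Z+\xi,\qquad\|\xi\|_\infty\le\tfrac12,\qquad\xi_e=s_e/2\ \text{ on }T .
\end{equation}
This is the spanning-tree decomposition of the Voronoi cell of the flow lattice used by de Jong and Shokrieh~\cite{JS}. We have $H^0=\sigma\langle i,Z\rangle+\langle i,\xi\rangle$. The two terms are independent, because $\xi$ depends only on $\Pi Z$.

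For fixed $(\theta,T)$, the map from $h$ and $(\xi_e)_{e\notin T}$ to $\sigma Z$ has Jacobian $\pm1$. Let $\varphi$ be the density of $Z$ and let $\Psi$ be a polynomial. The density of $(T,\xi)$, weighted by $\Psi(Z)$, is
\[
\sum_\theta\int\sigma^{-m}(\Psi\varphi)\big((Ah-\theta-\xi)/\sigma\big)\,dh .
\]
This Riemann sum converges, uniformly in $(T,\xi)$, to $\E\Psi(Z)$ times a constant depending only on the graph. So in the limit $T$ is a uniform spanning tree, the $\xi_e$ off $T$ are independent and uniform, and both are independent of $Z$. We use Kirchhoff's formulas~\cite{LP}: $\Prob(e\in T)=R_e$, and the signed indicator $\gamma$ of the tree path from $u$ to $v$ has mean $i$.

Let $\Gamma$ be the inverse of the Laplacian grounded at $u$. Then $\Gamma_{zz}=R_{uz}$, and $i=A\psi$ with $\psi_z=(R_{uz}+R_{uv}-R_{zv})/2$. Set
\[
J=\sum_{e\in T}s_ei_e=\sum_{z\ne u}\big(\psi_z-\psi_{\mathrm{parent}(z)}\big).
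\]
The directed matrix-tree theorem, followed by conjugation with $\diag(e^{\tau\psi})$, gives
\[
\E e^{\tau J}=\det\big(I+\Gamma\diag(V)\big),\qquad V_z=\sum_{z'\sim z}\big(e^{\tau(\psi_z-\psi_{z'})}-1\big).
\]
Expand the logarithm to second order and use $L\psi=\1_v-\1_u$. We obtain $\E J=R_{uv}$ and
\[
\Var J=\sum_ei_e^2\sum_{z\in e}R_{uz}-R_{uv}^2=K_{uv}.
\]
The last equality holds because $\sum_ei_e^2\sum_{z\in e}\psi_z=\langle i,A(\psi^2)\rangle=R_{uv}^2$. Hence
\begin{equation}\label{eq:H0}
\E H^0\to\frac{R_{uv}}2,\qquad\Var H^0=\frac{kR_{uv}+K_{uv}}4+\frac1{12}\sum_ei_e^2(1-R_e)+o(1).
\end{equation}

\emph{Step 3: the true breakpoints.} The event $\|Z\|_\infty>\log k$ has superpolynomially small probability, while the fourth moments of $H^0$ and $H^1$ grow polynomially. We may thus discard it. Keep the breakpoints $Q_r(Z_e)$ with $|r|\le2\sqrt m\,\sigma\log k$, and continue them with unit spacing. By Lemma~\ref{lem:Q}, all of them are then within $\delta=\widetilde O(k^{-1/2})$ of $r+\sigma Z_e$. Any certificate for such breakpoints has $\theta=-\sigma\Pi Z+O(1)$. It therefore involves only retained breakpoints, and the modification does not change $H^1$.

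Interpolate linearly between the two sets of breakpoints. Finitely many closed intervals cover the interpolation, on each of which $h_v$ is a fixed signed sum of fewer than $n$ breakpoints. Hence $|H^1-H^0|\le n\delta$. Moreover, the pair $(\theta,T)$ of~\eqref{eq:tile} remains valid unless $|\xi_e|\ge\frac12-n\delta$ for some $e\notin T$. By Step 2 this exception has probability $O(\delta)$, so its effect on the variance is $\widetilde O(\sigma\delta^2)=o(1)$. Outside it,
\[
H^1-H^0=k^{-1/2}\sum_e\gamma_eP\big(-(\Pi Z)_e,Z_e\big)+\widetilde O(k^{-1}).
\]
Step 2 and Gaussian integration by parts along $i$, for which $\Pi i=0$, give
\[
\Var H^1-\Var H^0\to\sum_ei_e\,\E\big[\langle i,Z\rangle P(-(\Pi Z)_e,Z_e)\big]=\sum_ei_e^2\,\E\,\partial_zP\big(-(\Pi Z)_e,Z_e\big).
\]
For $a=-(\Pi Z)_e$ and $z=Z_e$, we have $\E a^2=-\E az=1-R_e$ and $\E(a+z)^2=R_e$. Thus
\[
\E\,\partial_zP=-\frac12+\frac5{12}(1-R_e)-\frac{f''(0)}{2c^3}R_e .
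\]
Combining this with~\eqref{eq:H0} and $kcH=2H^1$ proves both expansions.

\emph{Step 4: the grid.} It is standard that $R_{uv}\asymp\log N$ and that all resistances in the grid are $O(\log N)$. Hence $K_{uv}=O(\log^2N)$.

For the lower bound, let $\kappa_z=(R_{uz}+R_{zv}-R_{uv})/2$. This is the voltage at $u$ when a unit current flows from $v$ to the grounded node $z$. Let $z$ be at distance $d\ge4$ from the boundary, and consider the boundary of the square of radius $\lfloor d/2\rfloor$ around $z$. The largest voltage there is at least the resistance from $z$ to that boundary, which is of order $\log d$. By Harnack's inequality, the smallest voltage there is at least of this order too. By the minimum principle, so is the voltage at $u$. Thus $1+\kappa_z\ge\log(2+d)/C$ for every $z$.

Place $u$ at the origin. For $2\le\ell\le N/2$, a unit current crosses the $2(\ell+1)$ edges between the diagonals $z_1+z_2=\ell$ and $z_1+z_2=\ell+1$. Let $z(e)$ be the lower endpoint of such an edge. By Cauchy--Schwarz over this cut,
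\[
\sum_ei_e^2(1+\kappa_{z(e)})\ge\Big(\sum_e\frac1{1+\kappa_{z(e)}}\Big)^{-1}\ge\frac{\log\ell}{C\ell}.
\]
Summing over $\ell$ gives $R_{uv}+K_{uv}\ge(\log^2N)/C$.\hfill$\blacksquare$

\end{document}
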